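\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\En}{\mathcal{E}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{On the energy of damping a control system with global contraction
on a temporal tree in unlimited time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much energy is needed to damp a retarded control system with
time-proportional delay when the available time is unlimited. For the equation
$y'(t)+by(t)+cy(t/q)=u(t)$, $q>1$, with constant real coefficients, we find the
limiting energy explicitly. It vanishes exactly when $b\ge\sqrt q\,|c|$, and for
$b=0$ it is expressed through a second-order mock theta function. On finite
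temporal trees with arbitrary real coefficients, we give a criterion for the
limiting energy to vanish. On a possibly infinite tree where $b$ and $-c$ lie
between two positive constants, we prove that the energy at every horizon $T\ge1$
is comparable to an effective conductance, so that it tends to zero if and only if
a certain random walk is recurrent. For irreducible Markov switching at the times
$q^n$ among finitely many such regimes, this gives the sharp order of the energy.
\end{abstract}

\section{Introduction}

The problem of bringing a system with aftereffect to rest at the least quadratic
cost goes back to Krasovskii \cite{Kr}, who treated retarded equations with
constant delay. The neutral case is due to Skubachevskii \cite{Sk}. Buterin
\cite{Bu1,Bu2} carried the problem over to temporal trees. There the edges are time
intervals, and a vertex is a moment at which one of several scenarios is chosen at
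random.

For the pantograph equation, whose delay is proportional to time, the problem on an
interval was solved by Rossovskii \cite{Ro}. In the retarded case, the system is
\begin{equation}\label{sys}
Ly(t):=y'(t)+by(t)+cy(t/q)=u(t),\quad t>0,\qquad y(0)=y_0,
\end{equation}
with $q>1$ and $b,c\in\mathbb R$. One minimizes $\|u\|^2_{L_2(0,T)}$ under the
requirement that $y(t)=0$ for $t\ge T/q$. The minimum is proportional to $y_0^2$,
so we take $y_0=1$ and denote it by $\En(T)$. Lednov \cite{Le1} posed this problem
on a compact temporal tree. He proved that the optimal trajectory exists, is unique,
and solves a boundary value problem with Kirchhoff-type conditions. A neutral system
on a star was studied in \cite{Le2}.

In these works the horizon $T$ is fixed. Since $\En(T)$ does not increase, it is
natural to ask for
\[
\En(\infty):=\lim_{T\to\infty}\En(T),
\]
and in particular whether damping becomes arbitrarily cheap if one waits long
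enough. For autonomous systems this is null controllability with vanishing energy,
introduced by Priola and Zabczyk \cite{PZ} (see also \cite{PPZ}). A controllable
finite-dimensional system has this property exactly when it has no eigenvalues in
the open right half-plane. For constant delays, explicit optimal controls on a
finite horizon were found by Barkhayev \cite{Ba}. Equation \eqref{sys} is not
autonomous and its delay is unbounded, so these results do not apply. To our
knowledge, $\En(\infty)$ has not been studied for it, even on the half-line.

We compute $\En(\infty)$ for \eqref{sys} for all real $b,c$ (Theorem~\ref{T1}) and
decide when it vanishes on any finite tree (Theorem~\ref{T2}). We then allow
branching to go on forever. If $b$ and $|c|$ lie between two positive constants,
$\En(T)$ is bounded above by a multiple of the effective conductance of a network
that joins each moment to its delayed image. If also $c<0$, the two quantities are
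comparable (Theorem~\ref{T3}). For Markov switching at the times $q^n$ among regimes
with $b>0>c$, this leads to an explicit threshold and sharp rates
(Theorem~\ref{T4}).

Section~2 presents the answer on the half-line, and Section~3 sets the problem on a
tree. Section~4 proves the half-line formula, and Section~5 treats finite trees. The
comparison with a network is established in Section~6 and applied in Section~7.

\section{The half-line}

Put $\gamma:=\sqrt q\,|c|$ and $(x;s)_n:=\prod_{i=0}^{n-1}(1-xs^i)$.

\begin{theorem}\label{T1}
For the system \eqref{sys} with $y_0=1$ the following holds.

\textup{(i)} If $b\ge\gamma$, then $\En(\infty)=0$.

\textup{(ii)} If $|b|<\gamma$, then $\En(\infty)=\gamma/F(b/\gamma)>0$, where
\begin{equation}\label{F}
F(z):=\sum_{n=0}^\infty
\frac{a^n\,(-a;a^2)_n\,(-az;a^2)_n}{(a;a^2)_{n+1}\,(z;a^2)_{n+1}},
\qquad a:=q^{-1/2}\operatorname{sgn}c.
\end{equation}

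\textup{(iii)} If $b\le-\gamma$ and $b<0$, then
\[
\En(\infty)=|b|\,(-c/b;q^{-1})_\infty^2
\Bigg(\sum_{m,n\ge0}\frac{d_md_n}{q^m+q^n}\Bigg)^{-1}>0,
\qquad d_n:=\frac{(qc/b)^n}{\prod_{i=1}^n(q^i-1)}.
\]
\end{theorem}

Kato and McLeod \cite{KM} showed that for $b>0$ and $c\ne0$ the uncontrolled
solution is $O(t^{\log_q(|c|/b)})$. Thus for $|c|<b<\sqrt q\,|c|$ the system tends
to rest by itself, and yet the cost of stopping it stays bounded away from zero.
This cannot happen for a controllable autonomous system of finite dimension.

\begin{example}
For the equation $y'(t)+cy(t/q)=u(t)$ with $c\neq0$, we get
\[
\En(\infty)=\frac{\sqrt q\,|c|}{B(q^{-1/2}\operatorname{sgn}c)},\qquad
B(a)=\sum_{n\ge0}\frac{a^n(-a;a^2)_n}{(a;a^2)_{n+1}}=1+2a+4a^2+6a^3+\dots
\]
Here $B$ is the second-order mock theta function denoted by the same letter in
McIntosh's paper \cite{Mc}.
\end{example}

\section{Statement of the problem on a tree}

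Let $\Tr$ be a rooted metric tree with edges $e_j$, of which only $e_1$ leaves the
root. Every edge either is a ray or ends at a vertex with at least one outgoing
edge. The distance $|x|$ from the root is the \emph{time} of the point $x$. We
assume that each set $\{|x|\le T\}$ meets finitely many edges, and we call $\Tr$
finite if it has finitely many edges.

Each edge carries real coefficients $b_j,c_j$ and a weight $\alpha_j>0$. Here
$\alpha_1=1$, and the weight of a bounded edge is the sum of the weights of the
edges leaving its end. A \emph{scenario} is an infinite path from the root. The
weights define a probability measure on scenarios, under which $e_j$ is traversed
with probability $\alpha_j$. We write $\Ex$ for the expectation.

Along a scenario, a function on $\Tr$ becomes a function of time $t\ge0$.
Conversely, a family of functions of $t$ indexed by scenarios is a function on $\Tr$
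if its value at $t$ depends only on the path up to time $t$. In particular, the
coefficients become step functions $b(t),c(t)$. For continuous $y$ that is locally
in $W_2^1$, put
\[
\ell y(t):=y'(t)+b(t)y(t)+c(t)y(t/q),\qquad
\mathcal J(y):=\sum_j\alpha_j\int_{e_j}(\ell y)^2=\Ex\int_0^\infty(\ell y)^2\,dt,
\]
and
\begin{equation}\label{E}
\En(T):=\inf\big\{\mathcal J(y):\ y(0)=1,\ \ y(t)=0\ \text{ for }t\ge T/q\big\}.
\end{equation}
For a finite tree and large $T$, this is the problem of \cite{Le1}, written in the
common time $t$, with all rays cut at the time $T$. The lower bound on edge lengths
imposed there will not be needed.

The Cauchy problem for $\ell y=u$ is equivalent to a Volterra equation. Hence, on
bounded time intervals, it has a unique solution in $W_2^1$, which depends
continuously on $u\in L_2$. The \emph{free motion} $y^0$ is the solution with $u=0$
and $y^0(0)=1$. We also use the following \emph{comparison principle}: if $\beta_1$
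is locally integrable and $\beta_2\ge0$ is locally bounded, then
\begin{equation}\label{cmp}
w(0)\ge0,\quad w'(t)+\beta_1(t)w(t)-\beta_2(t)w(t/q)\ge0\ \text{ a.e.}
\quad\Longrightarrow\quad w\ge0.
\end{equation}
Indeed, variation of constants gives a Volterra equation whose kernel and free term
are nonnegative.

\section{Reduction to a $q$-difference equation}

In this section $b,c$ are constant, and $\|\cdot\|$ and $(\cdot,\cdot)$ refer to
$L_2(0,\infty)$. Let $H:=W_2^1(0,\infty)$ and $H_0:=\{y\in H:y(0)=0\}$. Put
\begin{gather*}
\Pa(b,c):=\{p\in H:\ p'(t)=bp(t)+qc\,p(qt)\},\\
R(b,c):=\inf\{\|p\|^2:\ p\in\Pa(b,c),\ p(0)=1\},
\end{gather*}
where $\inf\emptyset=\infty$. For $b<0$, termwise differentiation shows that
$\Pa(b,c)$ contains the classical Dirichlet series (see \cite{KM,HW})
\begin{equation}\label{pstar}
p_*(t):=\sum_{n\ge0}d_ne^{bq^nt},\qquad p_*(0)=(-c/b;q^{-1})_\infty.
\end{equation}
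The value at zero is Euler's identity
$\sum_n s^{n(n-1)/2}x^n/(s;s)_n=(-x;s)_\infty$. It is nonzero when $|c|<|b|$.

\begin{lemma}\label{L1}
The space $\Pa(b,c)$ is the orthogonal complement of $LH_0$ in $L_2$, and
$\En(\infty)=1/R(b,c)$. Every $p\in\Pa(b,c)$ satisfies
\begin{equation}\label{id}
\|p'\|^2=(\gamma^2-b^2)\|p\|^2-b\,p(0)^2.
\end{equation}
If $b\ge\gamma$, then $\Pa(b,c)=\{0\}$. If $b\le-\gamma$ and $b<0$, then
$\Pa(b,c)=\mathbb Rp_*$.
\end{lemma}

\begin{proof}
If $p\perp LH_0$, then $p'=bp+qc\,p(q\,\cdot)$ in the sense of distributions, so
$p\in\Pa(b,c)$. Conversely, for $p\in\Pa(b,c)$ and $y\in H$, integration by parts
gives $(Ly,p)=-y(0)p(0)$.

The operator $L:H\to L_2$ is bounded, and functions of bounded support are dense in
$H_0$. Hence, for any $y\in H$ with $y(0)=1$, the number $\En(\infty)$ is the squared
distance from $Ly$ to $LH_0$. This is the squared norm of the projection of $Ly$
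onto $\Pa(b,c)$, which equals $\sup\{p(0)^2:p\in\Pa(b,c),\|p\|\le1\}=1/R(b,c)$.

Next, $\|p'-bp\|^2=\|p'\|^2+b^2\|p\|^2+bp(0)^2$ and
$\|qc\,p(q\,\cdot)\|=\gamma\|p\|$, which gives \eqref{id}. If $b\ge\gamma$, then
\eqref{id} forces $p=0$. If $b\le-\gamma$, it forces $p=0$ whenever $p(0)=0$, so
$\dim\Pa(b,c)\le1$.
\end{proof}

\begin{lemma}\label{L2}
If $|b|<\gamma$, there is $C$ such that $\|y\|_H\le C\|Ly\|$ for all $y\in H_0$.
\end{lemma}

\begin{proof}
Extend $y$ and $u=Ly$ by zero. Their Fourier transforms satisfy
$\hat u(\xi)=(i\xi+b)\hat y(\xi)+qc\,\hat y(q\xi)$. For
$m(s):=\|\hat y\|_{L_2(-s,s)}$ we obtain
\[
\gamma\, m(qs)\le\|\hat u\|_{L_2(\mathbb R)}+(s+|b|)\,m(s).
\]
Since $m(s)\le m(qs)$, this bounds $m(s)$ by a multiple of $\|u\|$ for a fixed
$s\in(0,\gamma-|b|)$. Finitely many iterations then bound $m(2\gamma)$. The norm
$\tilde m$ of $\hat y$ on $\{|\xi|>2\gamma\}$ satisfies
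$2\gamma\tilde m\le\|\hat u\|_{L_2(\mathbb R)}+\gamma\tilde m$. Thus
$\|y\|\le C\|u\|$, and the equation bounds $\|y'\|$.
\end{proof}

\begin{lemma}\label{L3}
If $|b|<\gamma$, then, with infinite values allowed,
\[
(\gamma^2-b^2)R(b,c)=b+q^{-1}(b+qc)^2R(b/q,c).
\]
\end{lemma}

\begin{proof}
Differentiation maps $\Pa(b,c)$ into $\Pa(b,qc)$, and $p'(0)=(b+qc)p(0)$, where
$b+qc\ne0$. We show that this map is onto.

Let $Sp:=p(q\,\cdot)$. The operator $(qcS)^{-1}$ has norm at most $1/\gamma$ both in
$L_2$ and in $H$. By the Neumann series, $b+qcS$ is invertible in $H$ and $b+q^2cS$
is invertible in $L_2$. Given $\tilde p\in\Pa(b,qc)$, take $p\in H$ with
$(b+qcS)p=\tilde p$. Then
\[
(b+q^2cS)p'=\tilde p\,'=(b+q^2cS)\tilde p.
\]
So $p'=\tilde p$, and therefore $p\in\Pa(b,c)$.

Taking the infimum in \eqref{id} over $p(0)=1$, we get
$(\gamma^2-b^2)R(b,c)=b+(b+qc)^2R(b,qc)$. Finally, $S$ maps $\Pa(b/q,c)$ onto
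$\Pa(b,qc)$, whence $R(b,qc)=q^{-1}R(b/q,c)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Parts (i) and (iii) follow from Lemma~\ref{L1} and \eqref{pstar}. For (ii), fix
$c\ne0$ and put $f(z):=\gamma R(\gamma z,c)\in(0,\infty]$ for $|z|<1$.
Lemma~\ref{L3} reads
\begin{equation}\label{qd}
(1-z^2)f(z)=z+(1+az)^2f(a^2z).
\end{equation}

We check that $F$ also solves \eqref{qd}. Write $F=\sum A_n\phi_n$ with
$\phi_n(z):=(-az;a^2)_n/(z;a^2)_{n+1}$. The terms are $O(|a|^n)$ locally uniformly on
$[-1,1)$. Directly from the definitions,
\begin{gather*}
(1+az)\phi_n(a^2z)=(1-z)\phi_{n+1}(z),\qquad
(1+a^{2n+1}z)\phi_n(z)=(1-a^{2n+2}z)\phi_{n+1}(z),\\
a(1+a^{2n+1})A_n=(1-a^{2n+3})A_{n+1}.
\end{gather*}
Put $s_n:=(1-a^{2n+1})A_n\phi_n(z)$, so that $s_0=1/(1-z)$. The three identities give
\begin{align*}
(1-z^2)F(z)-(1+az)^2F(a^2z)
&=(1-z)\sum_{n\ge0}A_n\big[(1+z)\phi_n(z)-(1+az)\phi_{n+1}(z)\big]\\
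&=(1-z)\,z\sum_{n\ge0}(s_n-s_{n+1})=z.
\end{align*}

The positive function $\Pi(z):=(-az;a^2)_\infty^2/(z^2;a^4)_\infty$ solves the
homogeneous version of \eqref{qd}. Hence $\kappa:=(f-F)/\Pi$, with values in
$(-\infty,\infty]$, satisfies $\kappa(z)=\kappa(a^2z)$.

Let $L_0$ be the operator $L$ with $b=0$. By Lemma~\ref{L2},
$\|y\|\le C(\|L_0y\|+1)$ for $y\in H$ with $y(0)=1$. For such $y$,
\[
\big|\|Ly\|-\|L_0y\|\big|\le C|b|\,(\|L_0y\|+1).
\]
So $\En(\infty)$ is continuous in $b$ at $b=0$. Therefore
$\kappa(z)=\lim_n\kappa(a^{2n}z)=\kappa(0)$ for all $|z|<1$.

Now let $z\to-1+0$. Then $\Pi(z)\to\infty$, while $F$ stays bounded. The function $f$
also stays bounded, because $0<f\le\gamma\|p_*\|^2/p_*(0)^2$ and $p_*(0)\ne0$ at
$b=-\gamma$. Thus $\kappa=0$, that is, $f=F$.
\end{proof}

\section{Finite trees}

Let $\Tr$ be finite, so that the scenarios correspond to the rays $e_j$. Denote by
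$L_j$ the operator $L$ with coefficients $b_j,c_j$, and let $\Pa_j:=\Pa(b_j,c_j)$.
Fix $\tau$ larger than the times of all vertices. For $p\in\Pa_j$ and $y$ of bounded
support, integration by parts along the scenario containing $e_j$ gives
\begin{equation}\label{beta}
-\int_\tau^\infty p\,\ell y\,dt
=p(\tau)y(\tau)-qc_j\int_{\tau/q}^\tau p(qs)y(s)\,ds=:\beta_\tau(y,p).
\end{equation}
This is the usual pairing between a delay equation and its adjoint. Applying
\eqref{beta} to a function that equals $y^0$ on a long interval, we see that
$\beta_\tau(y^0,p)$ does not depend on $\tau$.

\begin{lemma}\label{L4}
We have $\En(\infty)=0$ if and only if $\beta_\tau(y^0,p)=0$ for every ray $e_j$ and
all $p\in\Pa_j$.
\end{lemma}

\begin{proof}
Suppose that $y_n$ have bounded supports, $y_n(0)=1$ and $\mathcal J(y_n)\to0$. Then
$y_n\to y^0$ uniformly for $t\le\tau$, and \eqref{beta} gives $\beta_\tau(y^0,p)=0$.

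Conversely, take a smooth function $\chi(t)$ of bounded support that equals $1$ on
$[0,\tau]$. Let $u_j$ be the restriction of $\ell(\chi y^0)$ to the scenario
containing $e_j$. It vanishes on $(0,\tau)$, and $u_j\perp\Pa_j$ by \eqref{beta}. By
Lemma~\ref{L1}, $u_j=\lim_nL_jw_{j,n}$ for some $w_{j,n}\in H_0$ of bounded support.
Then $w_{j,n}\to0$ in $W_2^1(0,\tau)$. After multiplication by a fixed cutoff, we may
therefore regard $w_{j,n}$ as a function on $\Tr$ supported in $e_j$. Hence
$\mathcal J(\chi y^0-\sum_jw_{j,n})\to0$.
\end{proof}

\begin{theorem}\label{T2}
Let $\Tr$ be finite, with arbitrary real $b_j,c_j$. Then $\En(\infty)=0$ if and only
if every ray $e_j$ satisfies one of the following conditions:

\textup{(i)} $b_j\ge\sqrt q\,|c_j|$;

\textup{(ii)} $b_j\le-\sqrt q\,|c_j|$, $b_j<0$, and $e^{b_jt}y^0(t)\to0$ along $e_j$;

\textup{(iii)} $|b_j|<\sqrt q\,|c_j|$, and $y^0(t)=0$ on $e_j$ for all large $t$.

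\noindent Case \textup{(iii)} cannot occur if $c$ is nonzero on every edge.
\end{theorem}

\begin{proof}
We examine the condition of Lemma~\ref{L4} on one ray and drop the index $j$. If
$b\ge\gamma$, it is empty by Lemma~\ref{L1}.

If $b\le-\gamma$ and $b<0$, it reads $\beta_\tau(y^0,p_*)=0$. For large $t$, the
function $\psi(t):=e^{bt}y^0(t)$ satisfies $\psi'(t)=-ce^{b(1-1/q)t}\psi(t/q)$. So it
is bounded, by Gronwall's inequality. Since $p_*(t)\sim e^{bt}$, letting
$\tau\to\infty$ gives $\beta_\tau(y^0,p_*)=\lim_{t\to\infty}\psi(t)$.

Let $|b|<\gamma$. If $y^0$ vanishes for large $t$, then $\beta_\tau(y^0,p)=0$.
Conversely, suppose that this holds for all $p\in\Pa(b,c)$, and take $u=u_j$ from the
preceding proof. By Lemmas~\ref{L1} and~\ref{L2}, $u=Lw$ for some $w\in H_0$. Then
$w=0$ on $[0,\tau]$, and $\chi y^0-w=y^0$ by uniqueness for the Cauchy problem. It
remains to show that $w$ has bounded support.

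The Laplace transforms satisfy
\[
(s+b)\tilde w(s)+qc\,\tilde w(qs)=\tilde u(s)=\sum_{n\ge0}\nu_ns^n,
\qquad |\nu_n|\le C^{n+1}/n!,
\]
because $u$ has bounded support. The recursion
$(b+q^{n+1}c)\omega_n=\nu_n-\omega_{n-1}$, $\omega_{-1}=0$, gives
$\omega_n=O(C^n/n!)$. So $\sum\omega_ns^n$ is an entire solution of exponential type.
Its difference $\Delta$ from $\tilde w$ satisfies, for $s>0$,
\[
|\Delta(s)|=|\Delta(sq^{-n})|\prod_{i=1}^n\frac{|b+sq^{-i}|}{q|c|}.
\]
Here $\Delta(sq^{-n})=O(q^{n/2})$ since $w\in L_2$, while $|b|/(q|c|)<q^{-1/2}$.
Hence $\Delta=0$, and $w$ has bounded support by the Paley--Wiener theorem.

Finally, if $c(t)$ never vanishes and $y^0=0$ on $[t_1,\infty)$ along a scenario,
then the equation gives $y^0=0$ on $[t_1/q,\infty)$. Iterating contradicts $y^0(0)=1$.
\end{proof}

\section{Reduction to an electrical network}

Now $\Tr$ may be infinite. We assume that for some $\Lambda\ge1$
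\begin{equation}\label{hyp}
\Lambda^{-1}\le b_j\le\Lambda,\qquad\Lambda^{-1}\le|c_j|\le\Lambda\qquad
\text{for all }j.
\end{equation}
In this section $K,K_0,K_1$ denote constants $\ge1$ that depend only on $q$ and
$\Lambda$. The value of $K$ may change from line to line. Let $\ell_-$ be the
expression $\ell$ with $c$ replaced by $-|c|$, and let $Y>0$ be the solution of
$\ell_-Y=0$, $Y(0)=1$. If all $c_j<0$, then $Y$ is the free motion.

Define a network $\mathcal N$ whose nodes are the points of $\Tr$ with integer times.
A node $x$ with $|x|=n\ge1$ is joined to its ancestor at the time
$\pi(n):=\lfloor n/q\rfloor$. This link has conductance $\alpha(x)Y(x)^2$, where
$\alpha(x)$ is the probability of passing through $x$. The effective conductance
between the root and the nodes with $|x|\ge T$ is
\begin{equation}\label{C}
\Co(T):=\min\Big\{\Ex\sum_{n\ge1}Y(n)^2(\varphi_n-\varphi_{\pi(n)})^2:\
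\varphi_0=1,\ \ \varphi_n=0\ \text{ for }n\ge T\Big\},
\end{equation}
where $\varphi_n$ may depend on the scenario up to the time $n$. The random walk on
$\mathcal N$, whose transition probabilities are proportional to the conductances, is
recurrent if and only if $\Co(T)\to0$ \cite[Ch.~2]{LP}. For earlier comparisons of
capacities with conductances of trees, see \cite{BP,Ly}.

With $D:=q/(q-1)$, induction on $i$ gives
\begin{equation}\label{floor}
\pi^i(\lfloor s\rfloor)\le q^{-i}s<\pi^i(\lfloor s\rfloor)+D,\qquad s\ge0,\quad i\ge0.
\end{equation}
We shall use the ground state substitution
\begin{equation}\label{gs}
\ell_-(Y\psi)=Y\mathcal A\psi,\qquad
\mathcal A\psi(t):=\psi'(t)+r(t)\big(\psi(t)-\psi(t/q)\big),\qquad
r(t):=\frac{|c(t)|Y(t/q)}{Y(t)}.
\end{equation}
It turns $\ell_-$ into a balanced pantograph expression, of the kind studied
probabilistically in \cite{BDMO}. We first prove a Harnack inequality for $Y$.

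\begin{lemma}\label{L5}
Along every scenario, for all $s,t\ge0$,
\[
K_0^{-1}\le\frac{Y(t)}{Y(t/q)}\le K_0,\qquad K_0^{-1}\le r(t)\le K_0,\qquad
Y(s)\le K(1+|t-s|)^KY(t).
\]
\end{lemma}

\begin{proof}
Put $Y=b=|c|=1$ for $t<0$. Then $\ell_-Y=0$ on $\mathbb R$, and
\begin{equation}\label{rep}
Y(t)=\int_0^\infty e^{-\int_{t-\sigma}^tb}\,|c(t-\sigma)|\,
Y\Big(\frac{t-\sigma}q\Big)\,d\sigma.
\end{equation}
From $Y'\ge-\Lambda Y$ we have $Y(t-h)\le e^{\Lambda h}Y(t)$ for $h\ge0$. Combining
this with $Y'(t)\le\Lambda Y(t/q)$ and with \eqref{rep}, respectively, we get
\begin{equation}\label{two}
Y(t)\le Y(t-h)+KhY(t/q),\qquad \delta\,Y\big((t-\delta)/q\big)\le KY(t)
\end{equation}
for $0<h\le1$ and $0<\delta\le q$.

Let $t_i:=q^{-i}t$ and $\theta:=(q+1)/(2q)<1$. Apply \eqref{two} with $h=\theta^i$,
with $\delta=(q-1)\theta^i/2$, and with $\delta=q-1$. This gives
\begin{gather*}
Y(t_i)\le Y(t_i-\theta^i)+K_1\theta^iY(t_{i+1}),\\
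\theta^iY(t_{i+1}-\theta^{i+1})\le K_1Y(t_i-\theta^i),\qquad
Y(t_{i+1}-1)\le K_1Y(t_i-1).
\end{gather*}
Iterating the first inequality and using the second, we obtain
\[
Y(t)\le kK_1^{2k}Y(t-1)+K_1^k\theta^{k(k-1)/2}Y(t_k).
\]
For $\tau>0$ let $\mu:=\sup_{t\le\tau}Y(t)/Y(t-1)<\infty$. By the third inequality,
$Y(t_k)\le\mu K_1^kY(t-1)$ for $t\le\tau$. Choose $k$ with
$K_1^{2k}\theta^{k(k-1)/2}\le1/2$. Then $\mu\le2kK_1^{2k}$, uniformly in $\tau$.
Together with \eqref{two} for $\delta=q$, this yields
\begin{equation}\label{half}
Y(t/q)\le KY(t/q-1)\le KY(t).
\end{equation}

Next let $\tilde\mu:=\sup\{e^{-h/\Lambda}Y(t-h)/Y(t):t\le\tau,\ h\ge0\}<\infty$. By
\eqref{rep}, for $t\le\tau$,
\begin{equation}\label{back}
Y(t-h)\le\Lambda\tilde\mu\,Y(t/q)\int_0^\infty
e^{-\sigma/\Lambda+(h+\sigma)/(q\Lambda)}\,d\sigma
\le K\tilde\mu\,e^{h/(q\Lambda)}Y(t/q).
\end{equation}
By \eqref{half} and \eqref{back}, the expression under the supremum is at most
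$\tilde\mu/2$ for $h\ge h_0(q,\Lambda)$. For $h\le h_0$ it is at most
$e^{\Lambda h_0}$. So $\tilde\mu\le K$, and \eqref{back} with $h=0$ gives
$Y(t)\le KY(t/q)$. This proves the first two assertions.

In particular, $|Y'|=|r-b|Y\le KY$. Take the least $k\ge0$ with $q^k\ge1+|t-s|$. Then
$Y(s)\le K_0^kY(q^{-k}s)\le KK_0^kY(q^{-k}t)\le KK_0^{2k}Y(t)$, which is the last
assertion.
\end{proof}

\begin{lemma}\label{L6}
We have $\Co(1)\ge1/K$, and $\Co(qT)\le\Co(T)\le K\Co(qT)$ for $T\ge1$.
\end{lemma}

\begin{proof}
Clearly $\Co$ does not increase, and $\Co(1)\ge\Ex Y(1)^2\ge1/K$. Take $\varphi$
admissible for $\Co(qT)$ and replace it by zero for $n\ge T$. An increment can grow
only if $\pi(n)<T\le n$. For such $n$ put $m:=\lceil qn\rceil$. Then $\pi(m)=n$ and
$\varphi_m=0$, so the new increment has size
\[
|\varphi_{\pi(n)}|\le|\varphi_n-\varphi_{\pi(n)}|+|\varphi_m-\varphi_{\pi(m)}|.
\]
The map $n\mapsto m$ is injective, and $Y(n)\le KY(m)$ by Lemma~\ref{L5}.
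\end{proof}

The next lemma converts a control into a potential on $\mathcal N$.

\begin{lemma}\label{L7}
If all $c_j<0$, then $\Co(T)\le K\En(T)$ for $T\ge1$.
\end{lemma}

\begin{proof}
Let $y$ be admissible in \eqref{E}. Put $u:=\ell y$, $v:=|u|/Y$,
$\varepsilon:=1/K_0$, and
\[
V(t):=\int_0^te^{-\varepsilon(t-s)}v(s)\,ds,\qquad
W(t):=\sum_{k\ge0}\lambda_kV(q^{-k}t),\qquad
\lambda_k:=\prod_{i=1}^k(1-q^{-i})^{-1}.
\]
The $\lambda_k$ are bounded, and the series converges locally in $W_2^1$. We have
$\lambda_k-\lambda_{k-1}=q^{-k}\lambda_k$, where $\lambda_{-1}:=0$. Therefore
\[
\mathcal AW(t)=\sum_{k\ge0}q^{-k}\lambda_k
\big[v(q^{-k}t)+(r(t)-\varepsilon)V(q^{-k}t)\big]\ge v(t)\ge\mathcal A(1-y/Y)(t).
\]
By \eqref{cmp}, $W\ge1-y/Y$. In particular, $W(t)\ge1$ for $t\ge T$.

Let $Q$ be the least integer power of $q$ with $Q\ge1+D$, and let $s_n:=(n+D)/Q$.
Then $s_n\le n$ for $n\ge1$. Take an integer $m\ge QT$ and consider the terms of
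$W(m/Q)$. If $n=\pi^k(m)\ge1$, then $q^{-k}m/Q\in[n/Q,s_n]$ by \eqref{floor}. Since
$e^{\varepsilon t}V(t)$ does not decrease, this term is at most $KV(s_n)$. If
$\pi^k(m)=0$, then $q^{-k}m/Q<1$. Since $V(s)\le\sqrt s\,\|v\|_{L_2(0,1)}$ for
$s\le1$, these terms add up to at most $K\|v\|_{L_2(0,1)}$.

The chain $m,\pi(m),\dots$ contains an integer in $[1,q)$. So, for a suitable $K$,
the numbers
\[
g_n:=K\big(V(s_n)+\mathbf 1_{\{n<q\}}\|v\|_{L_2(0,1)}\big),\quad n\ge1,\qquad g_0:=0,
\]
satisfy $\sum_kg_{\pi^k(m)}\ge1$ for $m\ge QT$. Each $g_n$ depends only on the
scenario up to the time $n$. Hence $\varphi_m:=(1-\sum_kg_{\pi^k(m)})_+$ is
admissible for $\Co(QT)$, and $|\varphi_n-\varphi_{\pi(n)}|\le g_n$.

By Lemma~\ref{L5}, $Y(n)V(s_n)\le KY(s)V(s)$ for $s\in[s_n,s_{n+1}]$, and
\[
Y(t)V(t)\le K\int_0^te^{-\varepsilon(t-s)}(1+t-s)^K|u(s)|\,ds.
\]
Young's inequality now gives $\sum_nY(n)^2g_n^2\le K\int_0^\infty u^2\,dt$ along
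every scenario. Thus $\Co(QT)\le K\En(T)$, and Lemma~\ref{L6} completes the proof.
\end{proof}

For the opposite estimate, we first show that a nonnegative function obeying a
one-sided inequality is enough. This step also removes the dependence on the signs
of the $c_j$.

\begin{lemma}\label{L8}
Let $y\ge0$ be admissible in \eqref{E}, and let $\ell_-y\ge-f$, where $f\ge0$ is a
locally square-integrable function on $\Tr$. Then $\En(T)\le\Ex\int_0^Tf^2\,dt$.
\end{lemma}

\begin{proof}
For $\varepsilon>0$ put $y_\varepsilon:=y+\varepsilon Y>0$ and
$k_\varepsilon:=f/y_\varepsilon$. Let $w_\varepsilon$ solve the feedback equation
$\ell w_\varepsilon=-k_\varepsilon w_\varepsilon$ with $w_\varepsilon(0)=1$. Almost
everywhere,
\[
(\ell_-+k_\varepsilon)|w_\varepsilon|\le0\le(\ell_-+k_\varepsilon)y_\varepsilon.
\]
By \eqref{cmp}, $|w_\varepsilon|\le y_\varepsilon$, and hence
$|\ell w_\varepsilon|\le f$. So the $w_\varepsilon$ are bounded in $W_2^1$ on the
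compact tree $\{|x|\le T\}$ as $\varepsilon\to0$. A weak limit point $w$ satisfies
$w(0)=1$, $|w|\le y$ and $|\ell w|\le f$. Extended by zero, it is admissible in
\eqref{E}.
\end{proof}

\begin{lemma}\label{L9}
For any signs of the $c_j$, we have $\En(T)\le K\Co(T)$ for $T\ge1$.
\end{lemma}

\begin{proof}
Let $N\ge1$ be an integer, and let $\varphi$ be the minimizer for $\Co(N)$. Then
$0\le\varphi\le1$. Put $g_n:=|\varphi_n-\varphi_{\pi(n)}|\in[0,1]$. We spread each
$g_n$ over the dilated copies of an interval around $n$. We then apply a smooth
truncation, a device borrowed from nonlinear potential theory \cite[Ch.~3]{AH}.

Fix an integer $M\ge2$ with $q^{M/2}>K_0\sqrt q$. Put
\[
A:=MK_0,\qquad\delta_k:=\frac14+\frac{Aq^{-k}}{q-1},\qquad
h_k(s):=\big(\delta_k-\operatorname{dist}(s,[0,D])\big)_+.
\]
Fix $k_0$ with $q^{k_0}\ge2$ and $\delta_{k_0}\le1/2$, and define
\begin{gather*}
Z(t):=4\sum_{k\ge k_0}\sum_{n\ge1}g_nh_k(q^{-k}t-n),\\
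G_k(t):=4\sum_{n\ge1}g_n\mathbf 1_{\{h_k(q^{-k}t-n)>0\}},\qquad
\Sigma:=\sum_{k\ge k_0}q^{-k}G_k.
\end{gather*}
A term with indices $k,n$ vanishes unless $t>q^k(n-1/2)\ge n$. So the sums are
locally finite and define functions on $\Tr$. We have $Z(0)=0$, $G_k\le K$ and
$|Z'|\le\Sigma$ a.e.

For $t\ge q^{k_0}N$, apply \eqref{floor} with $s=q^{-k_0}t$. Since $h_k\ge1/4$ on
$[0,D]$, it gives $Z(t)\ge\sum_ig_{\pi^i(\lfloor s\rfloor)}\ge1$. Moreover,
$h_k\le h_{k-1}$ everywhere, and $h_k=h_{k-1}-Aq^{-k}$ where $h_k>0$. Hence
\begin{equation}\label{Z}
Z(t)-Z(t/q)\le\eta(t)-A\Sigma(t),\qquad
\eta:=\big(\tfrac12+Aq^{-k_0}\big)G_{k_0}.
\end{equation}

Let $\zeta:=(1-Z)_+$. By \eqref{Z},
$\zeta(t/q)\le(\zeta(t)-A\Sigma(t))_++\eta(t)$. The function $s^M$ is $M$-Lipschitz
on $[0,1]$, so, omitting the argument $t$ on the right,
\[
\zeta(t/q)^M\le\zeta^{M-1}(\zeta-A\Sigma)_++M\eta.
\]
Consequently,
\[
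\mathcal A(\zeta^M)\ge\zeta^{M-1}\big(r\min\{\zeta,A\Sigma\}-M\Sigma\big)-MK_0\eta.
\]
Where $\zeta\ge A\Sigma$, the first term is nonnegative because $rA\ge M$. Elsewhere
it is at least $-MA^{M-1}\Sigma^M$. Also $\Sigma\le K\sup_kq^{-k/2}G_k$ and
$G_k\le K$, so $\Sigma^M\le K\sum_kq^{-kM/2}G_k$. By \eqref{gs}, the function
$y:=Y\zeta^M\ge0$ therefore satisfies
\[
\ell_-y\ge-f,\qquad f:=K\sum_{k\ge k_0}q^{-kM/2}\,YG_k.
\]

By Lemma~\ref{L5},
\[
\int_0^\infty(YG_k)^2\,dt\le Kq^kK_0^{2k}\sum_{n\ge1}Y(n)^2g_n^2.
\]
The triangle inequality and the choice of $M$ give
$\Ex\int_0^\infty f^2\,dt\le K\Co(N)$. Since $y(0)=1$ and $y=0$ for $t\ge q^{k_0}N$,
Lemma~\ref{L8} yields $\En(q^{k_0+1}N)\le K\Co(N)$.

For $T\ge q^{k_0+1}$, take $N=\lfloor q^{-k_0-1}T\rfloor$ and use Lemma~\ref{L6}. For
smaller $T\ge1$, the function $(1-qt)_+$ gives $\En(T)\le K$, while $\Co(T)\ge1/K$ by
the same lemma.
\end{proof}

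Lemmas~\ref{L7} and~\ref{L9} together give the following theorem.

\begin{theorem}\label{T3}
Assume \eqref{hyp}. There is $K=K(q,\Lambda)$, independent of the tree and of the
probabilities, such that $\En(T)\le K\Co(T)$ for all $T\ge1$. In particular,
$\En(\infty)=0$ if the random walk on $\mathcal N$ is recurrent. If, in addition, all
$c_j<0$, then
\[
K^{-1}\Co(T)\le\En(T)\le K\Co(T),\qquad T\ge1,
\]
and $\En(\infty)=0$ if and only if the walk is recurrent.
\end{theorem}

We make no claim about the lower estimate when some $c_j$ are positive, since
cancellations are then possible.

\section{Markov switching}

Consider finitely many regimes $(b^{(i)},c^{(i)})$ with $b^{(i)}>0>c^{(i)}$, and put
$\rho_i:=|c^{(i)}|/b^{(i)}$. Let $\xi_0,\xi_1,\dots$ be an irreducible Markov chain on
the regimes, with transition matrix $(p_{ik})$ and a fixed initial state. The regime
$\xi_0$ acts on $I_0:=(0,1]$, and $\xi_n$ acts on $I_n:=(q^{n-1},q^n]$ for $n\ge1$.
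The possible histories form a temporal tree that satisfies \eqref{hyp}. Below,
$\asymp$ denotes a two-sided estimate whose constants depend only on $q$, the regimes
and the chain.

\begin{lemma}\label{L10}
On $I_n$ we have $Y(t)\asymp P_n:=\rho_{\xi_1}\cdots\rho_{\xi_n}$.
\end{lemma}

\begin{proof}
Let $\psi_n:=Y/P_n$ on the closure of $I_n$. For $n\ge2$,
\[
\psi_n'(t)=b^{(\xi_n)}\big(\psi_{n-1}(t/q)-\psi_n(t)\big),\qquad
\psi_n(q^{n-1})=\psi_{n-1}(q^{n-1})/\rho_{\xi_n}.
\]
Thus, for $t_0\le t$, the value $\psi_n(t)$ is a weighted average of $\psi_n(t_0)$ and
of the values of $\psi_{n-1}$ on $[t_0/q,t/q]$. The weight of $\psi_n(t_0)$ is at most
$e^{-(t-t_0)/\Lambda}$.

Put $\vartheta_n:=1-(1-q^{-1})/n$ and
$\varepsilon_n:=\exp(-(\vartheta_n-\vartheta_{n-1})q^n/\Lambda)$. Then
$\varepsilon_n<1$ and $\sum\varepsilon_n<\infty$. Let $U_n,u_n$ be the supremum and
infimum of $\psi_n$ on $I_n$, and let $V_n,v_n$ be those on $[\vartheta_nq^n,q^n]$.
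Taking $t_0=q^{n-1}$ and $t_0=\vartheta_{n-1}q^n$, we obtain
\begin{align*}
U_n&\le\max\{U_{n-1},\Lambda^2V_{n-1}\},&
V_n&\le V_{n-1}+\varepsilon_nU_n,\\
u_n&\ge\min\{u_{n-1},\Lambda^{-2}v_{n-1}\},&
v_n&\ge(1-\varepsilon_n)v_{n-1}.
\end{align*}
Hence $\max\{U_n,\Lambda^2V_n\}$ grows by a factor of at most
$1+\Lambda^2\varepsilon_n$ at each step, and so stays bounded. Likewise $v_n$, and
then $u_n$, stay bounded away from zero.
\end{proof}

\begin{theorem}\label{T4}
In this setting, let $\lambda$ be the spectral radius of the matrix
$(q\,p_{ik}\rho_k^2)$. Then, for $T\ge2$,
\[
\En(T)\asymp
\begin{cases}
T^{\log_q\lambda},&\lambda<1,\\
1/\ln T,&\lambda=1,\\
1,&\lambda>1.
\end{cases}
\]
\end{theorem}

\begin{proof}
Let $h$ be a positive right eigenvector for $\lambda$, normalized by $h_{\xi_0}=1$.
Then $X_n:=\lambda^{-n}q^nP_n^2h_{\xi_n}$ is a positive martingale with mean $1$. Put
$\sigma:=\log_q\lambda$. By Lemma~\ref{L10}, $Y(m)^2\asymp m^{\sigma-1}X_n$ for
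integers $m\in I_n$.

Insert this into \eqref{C}, where only $m<q(T+1)$ contribute. For $m\in I_n$, the
increment $\varphi_m-\varphi_{\pi(m)}$ depends only on $\xi_0,\dots,\xi_n$. So we may
replace every $X_n$ by one $X_N$ with large $N$. By Jensen's inequality, replacing
$\varphi_m$ by the number $\Ex(X_N\varphi_m)$ does not increase the resulting sum.
Therefore
\[
\Co(T)\asymp\min\sum_{m\ge1}m^{\sigma-1}g_m^2,\qquad
g_m:=|\varphi_m-\varphi_{\pi(m)}|,
\]
where the minimum is over admissible nonrandom sequences.

Let $\Phi(T):=\int_1^Tt^{-1-\sigma}dt$, so that
$\sum_{m<q(T+1)}m^{-1-\sigma}\asymp\Phi(T)$. The choice
$\varphi_m=(1-\Phi(m)/\Phi(T))_+$, $m\ge1$, has $g_m=O(m^{-\sigma}/\Phi(T))$. Hence
the minimum is $O(1/\Phi(T))$.

Conversely, for any admissible sequence and $s\ge T+1$, \eqref{floor} gives
\[
1\le\sum_{i\ge0}\sum_{m\ge1}g_m\mathbf 1_{\{m\le q^{-i}s<m+D\}}.
\]
Integrating against $ds/s$ over $[T+1,q(T+1)]$, we get $\ln q\le D\sum_mg_m/m$. By the
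Cauchy--Schwarz inequality, the minimum is at least a constant multiple of
$1/\Phi(T)$. Theorem~\ref{T3} now gives $\En(T)\asymp1/\Phi(T)$.
\end{proof}

For a single regime, $\lambda=qc^2/b^2$, in agreement with Theorem~\ref{T1}. With
several regimes, the whole limiting cost may be due to not knowing the scenario.

\begin{example}
Let $q=4$ and $b=1$. On each $I_n$, $n\ge1$, let $c$ equal $-1/8$ or $-7/8$,
independently and with equal probabilities. By Lemma~\ref{L10}, the free motion tends
to zero along every scenario. The factor $q\rho^2$ equals $1/16$ or $49/16$, so
$\lambda=25/16$ and $\En(\infty)>0$.

On the other hand, the product of these two values is less than $1$. By the law of
large numbers, $q^nP_n^2\to0$ almost surely. Apply Theorem~\ref{T3} to the tree
consisting of one scenario, with $T=q^n$ and $\varphi_m=\mathbf 1_{\{m<T\}}$. It bounds
the energy by $O(q^nP_n^2)$. So almost every scenario could be damped with arbitrarily
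small energy if it were known in advance.
\end{example}

\end{document}
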